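# Variance estimation for functions with spectrally weak interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the ordinary bootstrap estimates the standard deviation of a function of $n$ iid variables with an error controlled by the Euclidean norm of its first differences and the operator norm of its second differences. This extends the $1/n$ rate of Maurer and Pontil to a much larger class of statistics, on which their estimator can be inconsistent for the variance. The bound holds for any number $N$ of observations and has a matching minimax lower bound for $N\ge\sqrt n$. We also sharpen their inequality for the original estimator. Examples include incomplete U-statistics, quadratic forms and the average loss of online algorithms.

## 1 Introduction

A number computed from data is of little use without an error bar. Let $X_1,X_2,\dots$ be independent variables with a common unknown distribution $\mu$ on a space $\mathcal X$, and let $f:\mathcal X^n\to\mathbb R$ be bounded. How well can the standard deviation $\sigma(f)$ of $f(X_1,\dots,X_n)$ be estimated when the data suffice for only one evaluation of $f$, or not even for one?

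For the mean of $[0,1]$-valued variables, the sample variance determines $\sigma(f)$ up to order $1/n$ (Maurer and Pontil, 2009). Maurer and Pontil (2018) extended this to nonlinear statistics. Let $S^k_y\mathbf x$ be the vector $\mathbf x$ with its $k$-th entry replaced by $y$, and put

$$D^k_{y,y'}f(\mathbf x)=f(S^k_y\mathbf x)-f(S^k_{y'}\mathbf x),\qquad A_{kl}=\sup|D^l_{z,z'}D^k_{y,y'}f(\mathbf x)|,$$

$$M(f)=\max_k\sup|D^k_{y,y'}f(\mathbf x)|,\qquad J(f)=n\max_{k,l}A_{kl}.$$

The suprema run over all arguments. The matrix $A$ is symmetric with zero diagonal. Their main theorem concerns a jackknife-type statistic $v_f$ of $n+1$ observations. It states that with probability at least $1-\delta$

$$\Big|\sqrt{v_f}-\sqrt{E[\Sigma^2(f)]}\Big|\le\sqrt{\big(2M(f)^2+8J(f)^2\big)\ln(2/\delta)}.\tag{1}$$

Here $E[\Sigma^2(f)]$ is the Efron–Stein upper bound on the variance, which exceeds $\sigma^2(f)$ by at most $J(f)^2/4$. If $M$ and $J$ are of order $1/n$, then $f$ is said to have weak interactions, and (1) determines $\sigma(f)$ up to order $1/n$.

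This condition requires every mixed second difference to be of order $n^{-2}$. It excludes a statistic as simple as $\frac1n\sum_kx_kx_{k+1}$, for which $v_f$ can estimate twice the variance. We will use smaller seminorms and a different estimator. Throughout, the norm of a matrix is its Euclidean operator norm.

**Definition 1.** With suprema over $\mathbf x,\mathbf y,\mathbf y',\mathbf z,\mathbf z'\in\mathcal X^n$, let

$$\bar M(f)=\sup\Big(\frac1n\sum_k\big(D^k_{y_k,y'_k}f(\mathbf x)\big)^2\Big)^{1/2},\qquad K(f)=\sup\Big\|\big(D^l_{z_l,z'_l}D^k_{y_k,y'_k}f(\mathbf x)\big)_{k,l}\Big\|,$$

and let $R(f)=\max_k\sum_lA_{kl}$. The function $f$ has *spectrally $(a,b)$-weak interactions* if $\bar M(f)\le a/n$ and $K(f)\le b/n$.

We usually omit the argument $f$. The norm of a symmetric matrix is at most its largest absolute row sum, so

$$\bar M\le M,\qquad K\le\|A\|\le R\le\tfrac{n-1}{n}J.\tag{2}$$

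Weak interactions are therefore spectrally weak. The ratio $J/K$ can be of order $n$.

Our main result, Theorem 2, shows that the bootstrap standard deviation of Efron (1979), computed from $n$ observations, is within $O\big((\bar M+K)\sqrt{\ln(2/\delta)}\big)$ of $\sigma(f)$. It covers every other sample size as well, and Theorem 5 shows that each term of the bound is necessary. Theorem 6 improves (1) for the original estimator, with $R$ in place of $J$ and, for $n\ge12$, smaller constants.

The closest later result we know is due to Laha and Austern (2026, Section 3.2). They give a confidence interval for $\sigma(f)$ from $n$ observations, for symmetric $f$ and in terms of the largest first and second differences. For the sample mean, Martinez-Taboada and Ramdas (2025) give intervals which adapt to the fourth moment, a refinement we do not pursue. The bias of the Efron–Stein bound is studied by Houdré (1997), Maurer (2017) and Bousquet and Houdré (2019). Austern and Syrgkanis (2020) prove distributional approximations for the bootstrap of general statistics under conditions on three derivatives. The idea of controlling the fluctuations of a gradient by the operator norm of a Hessian appears in Chatterjee (2009) and, for difference operators, in Götze, Sambale and Sinulis (2018).

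Section 2 states the results and Section 3 gives examples. The proofs and a table of notation are in the appendix.

## 2 Bounds for functions with spectrally weak interactions

### 2.1 Notation and the Efron–Stein inequality

Let $n\ge2$ and $\mathbf X=(X_1,\dots,X_n)$, and let $\mathcal A_n$ be the set of bounded measurable real functions on $\mathcal X^n$. For $g\in\mathcal A_n$ write $\operatorname{osc}_kg(\mathbf x)=\sup_{y,y'}D^k_{y,y'}g(\mathbf x)$. Let $\Sigma^2(g)$ be the sum over $k$ of the conditional variances of $g(\mathbf X)$ given all variables but $X_k$. The Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986) gives

$$\sigma^2(g)\le E[\Sigma^2(g)]\le\frac14\sup_{\mathbf x}\sum_k(\operatorname{osc}_kg(\mathbf x))^2.\tag{3}$$

Fix $f\in\mathcal A_n$. For a probability measure $\nu$ on $\mathcal X$ define

$$V(\nu)=\int f^2\,d\nu^n-\Big(\int f\,d\nu^n\Big)^2.$$

Then $\sigma^2(f)=V(\mu)$, and (3) gives

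$$\sqrt{V(\nu)}\le\sqrt n\,\bar M/2\quad\text{for every }\nu.\tag{4}$$

For spectrally weak interactions this a priori bound has order $n^{-1/2}$.

### 2.2 Variance estimation

Write $\delta_y$ for the point mass at $y$. The bootstrap standard deviation based on $N$ observations is

$$\hat\sigma_N=\sqrt{V(\hat\mu_N)},\qquad\hat\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.$$

It is the standard deviation of $f$ when its $n$ arguments are drawn with replacement from the data.

**Theorem 2.** Let $f\in\mathcal A_n$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,

$$|\hat\sigma_N-\sigma(f)|\le(\bar M+K)\sqrt{\frac nN}\Big(\sqrt{\ln(2/\delta)}+2\Big)+\frac{2nK}{N}.$$

Each of the two one-sided inequalities holds with $\ln(1/\delta)$ in place of $\ln(2/\delta)$.

The proof is in Sections 5.1–5.3. Its main step bounds the influence function of $V$ in $L_2(\nu)$ by $\sqrt n(\bar M+K)\sqrt{V(\nu)}$. This bound involves the true variance, which may be much smaller than the Efron–Stein bound. It makes the bootstrap variance a self-bounded function of the data, up to a small shift.

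**Corollary 3.** If $f$ has spectrally $(a,b)$-weak interactions, then with probability at least $1-\delta$

$$|\hat\sigma_N-\sigma(f)|\le\frac{(a+b)\big(\sqrt{\ln(2/\delta)}+2\big)}{\sqrt{nN}}+\frac{2b}N.$$

The error has order $1/n$ when $N=n$, and also when $N$ is any fixed fraction of $n$. It is $o(n^{-1/2})$ as soon as $N/\sqrt n\to\infty$. Neither symmetry of $f$ nor a lower bound on its variance is needed.

In practice $\hat\sigma_N$ is computed by simulation. Given the data, draw independent vectors $\mathbf X^1,\dots,\mathbf X^{2B}$ from $\hat\mu_N^n$ and put

$$s_B^2=\frac1{2B}\sum_{j=1}^B\big(f(\mathbf X^{2j-1})-f(\mathbf X^{2j})\big)^2.$$

**Proposition 4.** Conditionally on the data, with probability at least $1-\delta$,

$$|s_B-\hat\sigma_N|\le3\bar M\sqrt{n\ln(2/\delta)/B}.$$

Thus $2n$ evaluations of $f$ suffice for the rate $1/n$, compared with $(n+1)^2$ evaluations for $v_f$.

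### 2.3 Lower bounds

Theorem 2, combined with the trivial bound (4), is optimal up to a constant factor, simultaneously in all parameters.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Let $N\ge\sqrt n$, $\alpha>0$, $0\le\beta\le\sqrt n\,\alpha$ and $0<\delta\le1/8$. Then there are a finite set $\mathcal X$ and a function $f\in\mathcal A_n$ with $\bar M\le\alpha$ and $K\le\beta$, such that every estimator $T:\mathcal X^N\to\mathbb R$ satisfies, for some $\mu$,

$$\Pr\left\{|T-\sigma(f)|\ge c\min\Big(\sqrt n\,\alpha,\ (\alpha+\beta)\sqrt{\frac{n\ln(1/\delta)}N}+\frac{n\beta}N\Big)\right\}\ge\delta.$$

The proof is in Section 5.4. In particular, no bias correction can remove the term $nK/N$. For fixed $a,b>0$, the condition $N/\sqrt n\to\infty$ is necessary for an error $o(n^{-1/2})$ throughout the class of Corollary 3.

The coefficient $1$ of $\bar M\sqrt{n\ln(1/\delta)/N}$ in the upper confidence bound is also best possible. Let $f$ be the mean of Bernoulli($p$) variables, so that $\bar M=1/n$ and $K=0$. At the all-zero sample we have $\hat\sigma_N=0$. At that sample, any upper confidence bound of level $1-\delta$ must be at least $\sqrt{p(1-p)/n}$ for every $p$ with $(1-p)^N>\delta$. As $N\to\infty$, it is therefore at least $(1-o(1))\bar M\sqrt{n\ln(1/\delta)/N}$.

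### 2.4 Estimation of the Efron–Stein bound

For $N=n$, the bound of Theorem 2 is at most $0.8+2/\sqrt{\ln(2/\delta)}$ times the right side of (1). So when $\bar M\approx M$ and $K\approx J$, it can lose a small constant factor at moderate confidence levels. The next result improves (1) without this loss.

Let $S^j_-$ delete the $j$-th entry of a vector in $\mathcal X^{n+1}$. The estimator of Maurer and Pontil is

$$v_f(\mathbf x)=\frac1{2(n+1)}\sum_{i\ne j}d_{ij}^2,\qquad d_{ij}=f(S^j_-\mathbf x)-f(S^j_-S^i_{x_j}\mathbf x).$$

**Theorem 6.** Let $f\in\mathcal A_n$ and $\delta\in(0,1)$. With probability at least $1-\delta$,

$$\Big|\sqrt{v_f(X_1,\dots,X_{n+1})}-\sqrt{E[\Sigma^2(f)]}\Big|\le\frac{n+1}{n-1}\big(M+\sqrt2R\big)\sqrt{\ln(2/\delta)}.$$

Each one-sided inequality holds with $\ln(1/\delta)$.

By (2) and Cauchy–Schwarz, the squared ratio of this bound to (1) is at most

$$\frac12\Big(\frac{n+1}{n-1}\Big)^2+\frac14\Big(\frac{n+1}n\Big)^2,$$

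which is less than $1$ for $n\ge12$. The Bernoulli example shows that the coefficient of $M$ is asymptotically optimal.

The proof, in Section 5.5, also avoids a faulty step in the arXiv version of the proof of (1). That argument treats $d_{ik}$ as independent of $x_k$ and deduces that the increments of $v_f$ are at most $M^2/2+MJ$. For the sample mean, however, $v_f(1,0,\dots,0)-v_f(0,\dots,0)=1/(n(n+1))>M^2/2$.

### 2.5 An empirical Bernstein bound

A standard martingale argument turns Theorem 2 into a confidence bound for the expectation. The variance term is computed from the same $n$ observations as $f$.

**Corollary 7.** Let $f\in\mathcal A_n$ and $\delta\in(0,1)$. With probability at least $1-\delta$,

$$f(\mathbf X)-E[f]\le\hat\sigma_n\sqrt{2\ln(3/\delta)}+(5M+9R)\ln(3/\delta).$$

Applying this to $-f$ gives the other tail.

## 3 Examples of functions with spectrally weak interactions

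By (2), the results apply to all examples of Maurer and Pontil (2018). The following statistics generally lie outside their class.

### 3.1 Incomplete U-statistics and moving windows

Let $\mathcal S$ be a family of $m$-element subsets of $\{1,\dots,n\}$ in which every index occurs equally often. For kernels $\kappa_S$ with values in $[0,1]$, put

$$f(\mathbf x)=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\kappa_S\big((x_k)_{k\in S}\big).$$

Each index belongs to a fraction $m/n$ of the sets, and $A_{kl}$ is at most twice the fraction containing both $k$ and $l$. Hence $M\le m/n$ and $K\le R\le2m(m-1)/n$, however sparse the family is.

For a concrete comparison, take $\mathcal X=\{-1,1\}$, $n\ge3$ and $f(\mathbf x)=\frac1n\sum_kx_kx_{k+1}$ with cyclic indices. Then $M=4/n$ and $R=8/n$, while $J=4$, so (1) is vacuous. For uniform signs, $\sigma^2(f)=1/n$ and $E[\Sigma^2(f)]=2/n$. Theorems 2 and 6 show that, in probability,

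$$\hat\sigma_n^2/\sigma^2(f)\to1,\qquad v_f/\sigma^2(f)\to2.$$

The change of estimator is therefore needed on the larger class.

### 3.2 Quadratic forms

Let $\mathcal X=[-1,1]$ and $f(\mathbf x)=\langle\mathbf x,C\mathbf x\rangle/n$, where $C$ is symmetric with zero diagonal. The first differences are $2(y_k-y_k')(C\mathbf x)_k/n$, and the second differences are $2(y_k-y_k')C_{kl}(z_l-z_l')/n$. So $f$ has spectrally $(4\|C\|,8\|C\|)$-weak interactions.

Suppose $C$ is obtained from a symmetric Hadamard matrix by dividing by $\sqrt n$ and setting the diagonal to zero. Then $\|C\|\le2$, and Theorem 2 gives an error of order $1/n$. In contrast, $M$, $R$ and $J$ all have order $n^{-1/2}$. Here the operator norm captures cancellation among dense interactions.

### 3.3 Online algorithms

Consider an algorithm whose states lie in a metric space of diameter at most $1$. It starts from a fixed $w_0$ and updates by $w_k=\Phi(w_{k-1},x_k)$, where each $\Phi(\cdot,x)$ is $\rho$-Lipschitz with $\rho<1$. Projected stochastic gradient descent with a suitable constant step size on smooth, strongly convex losses has this form. Let

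$$f(\mathbf x)=\frac1n\sum_{k=1}^n\ell(w_{k-1},x_k),$$

where $\ell$ takes values in $[0,1]$ and is $1$-Lipschitz in the state.

The sum of the losses from time $l$ onwards is $(1-\rho)^{-1}$-Lipschitz in $w_{l-1}$. Changing $x_k$ with $k<l$ moves $w_{l-1}$ by at most $\rho^{l-k-1}$. Therefore

$$M\le\frac2{n(1-\rho)},\qquad A_{kl}\le\frac{2\rho^{l-k-1}}{n(1-\rho)}\quad(k<l),\qquad K\le R\le\frac4{n(1-\rho)^2}.$$

Rerunning the algorithm on resampled data thus estimates the standard deviation of its average loss up to order $1/n$, and Corollary 7 gives a confidence interval for the expected average loss.

## 4 Summary and some open questions

The Euclidean norm of the first differences and the operator norm of the second differences control the accuracy of variance estimation, and the bootstrap attains the optimal rate in terms of these two quantities.

We have not determined the best coefficient of $K$. Can the suprema in Definition 1 be replaced by moments under $\mu$? This would matter most for symmetric statistics, where $K$ and $J$ are often comparable. Can the intervals be made to adapt to the actual fluctuations of $\hat\sigma_N$, as is possible for the sample mean?

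## References

- M. Austern and V. Syrgkanis (2020). Asymptotics of the empirical bootstrap method beyond asymptotic normality. arXiv:2011.11248.
- S. Boucheron, G. Lugosi and P. Massart (2000). A sharp concentration inequality with applications. *Random Structures & Algorithms* 16.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Bousquet and C. Houdré (2019). Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776.
- S. Chatterjee (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.
- B. Efron (1979). Bootstrap methods: another look at the jackknife. *Ann. Statist.* 7.
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- D. Freedman (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- F. Götze, H. Sambale and A. Sinulis (2018). Concentration inequalities for bounded functionals via generalized log-Sobolev inequalities. arXiv:1812.01092.
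- C. Houdré (1997). The iterated jackknife estimate of variance. *Statist. Probab. Lett.* 35.
- S. Laha and M. Austern (2026). A novel transport divergence with applications to strong coupling inequalities and efficient concentration inequalities. arXiv:2612.04286.
- D. Martinez-Taboada and A. Ramdas (2025). Sharp empirical Bernstein bounds for the variance of bounded random variables. arXiv:2505.01987.
- A. Maurer (2006). Concentration inequalities for functions of independent variables. *Random Structures & Algorithms* 29.
- A. Maurer (2017). A Bernstein-type inequality for functions of bounded interaction. arXiv:1701.06191.
- A. Maurer and M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- A. Maurer and M. Pontil (2018). Empirical bounds for functions with weak interactions. *COLT*; arXiv:1803.03934.
- R. von Mises (1947). On the asymptotic distribution of differentiable statistical functions. *Ann. Math. Statist.* 18.
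- J. M. Steele (1986). An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## 5 Appendix

Infima over one random argument are essential infima, and inequalities between random variables hold almost surely.

### 5.1 Self-bounded functions

The following lemma is a variant of the inequalities of Boucheron, Lugosi and Massart (2000) and Maurer (2006), and is proved by their method. The use of self-boundedness for variance estimation follows Maurer and Pontil (2009, 2018).

**Lemma 8.** Let $Z\ge0$ be a bounded function of finitely many independent variables, and let $Z_i$ be a bounded function of all but the $i$-th. Suppose that $\sum_i(Z-Z_i)^2\le\gamma Z$ for some $\gamma\ge0$. Then for $L>0$:

(i) If $Z-Z_i\ge-\gamma$ for all $i$, then $\Pr\{\sqrt Z>\sqrt{EZ}+\sqrt{\gamma L}\}\le e^{-L}$.

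(ii) If $Z-Z_i\le\gamma$ for all $i$, then $\Pr\{\sqrt Z<\sqrt{EZ}-\sqrt{\gamma L}\}\le e^{-L}$.

*Proof.* If $\gamma=0$ or $EZ=0$, then $Z$ is constant. Otherwise rescale to $\gamma=1$. Put $\phi(u)=e^u-u-1$. The modified logarithmic Sobolev inequality (Boucheron, Lugosi and Massart, 2013, Theorem 6.6) states that for all real $\lambda$

$$\lambda E[Ze^{\lambda Z}]-E[e^{\lambda Z}]\ln E[e^{\lambda Z}]\le\sum_iE\big[e^{\lambda Z}\phi(-\lambda(Z-Z_i))\big].$$

Since $\phi(u)/u^2$ is increasing, $\phi(\lambda u)\le\phi(\lambda)u^2$ for $\lambda>0$ and $u\le1$.

(i) Let $F(\lambda)=\ln Ee^{\lambda Z}$ with $0<\lambda<1$. Then $\lambda F'-F\le\phi(\lambda)F'\le\lambda^2F'$. Hence $(1-\lambda)F/\lambda$ is nonincreasing, and $F\le\lambda EZ/(1-\lambda)$. For $z>EZ$, Markov's inequality with $1-\lambda=\sqrt{EZ/z}$ gives $\Pr\{Z\ge z\}\le\exp(-(\sqrt z-\sqrt{EZ})^2)$.

(ii) Let $F(\lambda)=\ln Ee^{-\lambda Z}$ with $\lambda>0$. Then $\lambda F'-F\le-\phi(\lambda)F'$, that is, $(e^\lambda-1)F'\le F$. Hence $F/(1-e^{-\lambda})$ is nonincreasing, and

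$$F\le-(1-e^{-\lambda})EZ\le-\frac{\lambda EZ}{1+\lambda}.$$

For $0<z<EZ$, the choice $1+\lambda=\sqrt{EZ/z}$ gives $\Pr\{Z\le z\}\le\exp(-(\sqrt{EZ}-\sqrt z)^2)$. ∎

### 5.2 The variance as a function of the distribution

We differentiate $V$ in the sense of von Mises (1947). Let $\nu$ be a probability measure and $\tau$ a difference of two probability measures. The formula defining $V$ makes $V(\nu+s\tau)$ a polynomial in $s$. Denote its first two derivatives at $s=0$ by $V'(\nu;\tau)$ and $V''(\nu;\tau)$. The influence function is $\psi_\nu(y)=V'(\nu;\delta_y-\nu)$. Put $G=\bar M+K$.

**Lemma 9.** We have $V'(\nu;\tau)=\int\psi_\nu\,d\tau$, and

(a) $|V'(\nu;\tau)|\le nG^2$;

(b) $|V''(\nu;\tau)|\le2nK\sqrt{V(\nu)}+\frac52nG^2$;

(c) $\int\psi_\nu^2\,d\nu\le nG^2V(\nu)$.

*Proof.* In this proof all expectations refer to $\nu^n$, and $\sigma=\sqrt{V(\nu)}$. For a signed measure $\pi$ let $\pi_kg(\mathbf x)=\int g(S^k_y\mathbf x)\,d\pi(y)$. Define

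$$\Delta_k=I-\nu_k,\qquad\partial=\sum_k\tau_k,\qquad\Gamma(g,h)=\sum_kE\,\tau_k(\Delta_kg\,\Delta_kh).$$

Operators acting on different coordinates commute. Both $\tau_k$ and $\Delta_k$ annihilate functions which do not depend on $x_k$. Also, $\Delta_k$ is an orthogonal projection in $L_2(\nu^n)$.

*Consequences of the definitions.* The operator $\tau_k$ is an average of operators $D^k_{y,y'}$, and $\Delta_kf(\mathbf x)$ is an average of the numbers $D^k_{x_k,y'}f(\mathbf x)$. An average $H$ of the matrices in Definition 1 has norm at most $K$. Thus $\|H^{\top}\mathbf 1\|_2\le\sqrt nK$, $|\mathbf 1^{\top}H\mathbf 1|\le nK$, and every row of $H$ has length at most $K$. The pairs $(z_l,z_l')$ can be chosen separately for each $l$, so at every point

$$\sum_l(\operatorname{osc}_l\partial f)^2\le nK^2,\qquad|\partial^2f|\le nK,\qquad\sum_{l:l\ne k}(\operatorname{osc}_l\Delta_kf)^2\le K^2.\tag{5}$$

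With (3) this gives

$$\operatorname{Var}(\partial f)\le nK^2/4,\qquad|2\operatorname{Cov}(f,\partial f)|\le\sqrt nK\sigma.\tag{6}$$

If two intervals contain $0$, the products of their elements range over an interval whose length is at most the product of the two lengths. Indeed, the extreme products are products of endpoints, and the absolute values of the four endpoint products sum to the product of the lengths. It follows that $|\tau_k(\Delta_kg\,\Delta_kh)|\le\operatorname{osc}_kg\cdot\operatorname{osc}_kh$. Cauchy–Schwarz and (5) now yield

$$|\Gamma(f,f)|\le n\bar M^2,\qquad|\Gamma(f,\partial f)|\le n\bar MK.\tag{7}$$

*First derivative.* Decomposing $g=\nu_kg+\Delta_kg$, and likewise $h$, we get

$$\tau_k(gh)=\nu_k\big(g\,\tau_kh+h\,\tau_kg\big)+\tau_k(\Delta_kg\,\Delta_kh).\tag{8}$$

The derivative of $Eg$ along $\nu+s\tau$ is $E\,\partial g$. So for fixed $g$ and $h$,

$$\frac d{ds}\operatorname{Cov}(g,h)=\operatorname{Cov}(\partial g,h)+\operatorname{Cov}(g,\partial h)+\Gamma(g,h).\tag{9}$$

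These identities are algebraic and hold for all $s$. In particular,

$$V'(\nu;\tau)=2\operatorname{Cov}(f,\partial f)+\Gamma(f,f).\tag{10}$$

The right side is the integral of a fixed bounded function against $\tau$. Since $\tau$ has total mass zero, it equals $\int\psi_\nu\,d\tau$. By (4), (6) and (7), its absolute value is at most $n\bar MK/2+n\bar M^2\le nG^2$. This proves (a).

*Second derivative.* The derivative of $\Delta_kf$ is $-\tau_kf$. Therefore

$$\frac d{ds}\Gamma(f,f)=\sum_{k\ne l}E\,\tau_k\tau_l\big[(\Delta_kf)^2\big]-2\sum_kE(\tau_kf)^2.$$

Apply (8) in coordinate $l$ with $g=h=\Delta_kf$, and use $\sum_{l:l\ne k}\tau_l\Delta_kf=\Delta_k\partial f$. The first sum becomes $2\Gamma(f,\partial f)+\Theta$, where

$$\Theta=\iint E\sum_{k\ne l}(\Delta_l\Delta_kf)^2(S^k_yS^l_z\mathbf X)\,d\tau(y)\,d\tau(z).$$

Since $|\Delta_lg|\le\operatorname{osc}_lg$, the last inequality in (5), applied at $S^k_y\mathbf X$, shows that the integrand lies in $[0,nK^2]$. The measure $\tau\otimes\tau$ is a difference of two positive measures of mass $2$. Hence $|\Theta|\le2nK^2$.

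Differentiating (10) with the help of (9) gives

$$V''(\nu;\tau)=2\operatorname{Var}(\partial f)+2\operatorname{Cov}(f,\partial^2f)+4\Gamma(f,\partial f)-2\sum_kE(\tau_kf)^2+\Theta.$$

The five terms are bounded in absolute value by $nK^2/2$, $2nK\sigma$, $4n\bar MK$, $2n\bar M^2$ and $2nK^2$. This proves (b).

*The influence function.* By (10), $\psi_\nu=p+q-\int q\,d\nu$, where

$$p(y)=2\operatorname{Cov}\Big(f,\sum_k(\delta_y-\nu)_kf\Big),\qquad q(y)=\sum_kE\big[(\Delta_kf)^2(S^k_y\mathbf X)\big].$$

Let $\|\cdot\|$ denote the $L_2$ norm with respect to $\nu$ or $\nu^n$. The function $p$ has mean zero. By (6) with $\tau=\delta_y-\delta_{y'}$, its range has length at most $\sqrt nK\sigma$. Thus

$$\|p\|\le\sqrt nK\sigma/2.\tag{11}$$

For $q$ we have $0\le q\le n\bar M^2$. Its mean is the Efron–Stein bound, so this alone does not bound $\|q\|$ in terms of $\sigma$. Introduce the commuting self-adjoint operators

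$$T_kg=\Delta_k\big(q(x_k)\,\Delta_kg\big).$$

Each $T_kf$ has mean zero, and therefore

$$\|q\|^2=\sum_kE\big[q(X_k)(\Delta_kf)^2\big]=\Big\langle f-Ef,\sum_kT_kf\Big\rangle\le\sigma\Big\|\sum_kT_kf\Big\|.\tag{12}$$

We expand the square of the last norm. The diagonal terms satisfy

$$\sum_k\|T_kf\|^2\le\sum_kE\big[q(X_k)^2(\Delta_kf)^2\big]=\int q^3\,d\nu\le n\bar M^2\|q\|^2.$$

For the other terms use $2q(X_k)q(X_l)\le q(X_k)^2+q(X_l)^2$, and then (5):

$$\begin{aligned}\sum_{k\ne l}\langle T_kf,T_lf\rangle&=\sum_{k\ne l}E\big[q(X_k)q(X_l)(\Delta_l\Delta_kf)^2\big]\\&\le\sum_kE\Big[q(X_k)^2\sum_{l:l\ne k}\nu_l\big[(\Delta_l\Delta_kf)^2\big]\Big]\le\frac{nK^2}4\|q\|^2.\end{aligned}$$

Substitution in (12) gives $\|q\|\le\sqrt n\,(\bar M+K/2)\,\sigma$. Together with (11) we obtain $\|\psi_\nu\|\le\|p\|+\|q\|\le\sqrt n\,G\sigma$, which is (c). ∎

### 5.3 Proof of the variance estimation theorem

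It suffices to prove the one-sided statements of Theorem 2. Put

$$L=\ln(1/\delta),\qquad\xi=G\sqrt{n/N},\qquad\eta=Kn/N,\qquad Z=V(\hat\mu_N).$$

The claimed bound is $\xi(\sqrt L+2)+2\eta$. If $\sqrt N\le2(\sqrt L+2)$, it follows from (4). So we assume the opposite inequality, which implies

$$N\ge17,\qquad\sqrt{L/N}\le\tfrac12,\qquad\sqrt L/N\le\tfrac1{32}.\tag{13}$$

*Bias.* For $w\in[0,1/N]^N$ define the random probability measure $\mu_w=\mu+\sum_iw_i(\delta_{X_i}-\mu)$. Let $u(w)=EV(\mu_w)$ and $S=\max_w\sqrt{u(w)}$. The function $u$ is a polynomial with $u(0)=\sigma^2(f)$ and $u(1/N,\dots,1/N)=EZ$.

If $w_i=0$, then $\mu_w$ is independent of $X_i$, so

$$\frac{\partial u}{\partial w_i}=E\Big[\psi_{\mu_w}(X_i)-\int\psi_{\mu_w}\,d\mu\Big]=0.$$

By Lemma 9(b) and Jensen's inequality, $|\partial^2u/\partial w_i^2|\le2nKS+\frac52nG^2$ on the whole cube. Changing one coordinate therefore changes $u$ by at most $1/(2N^2)$ times this bound. Hence any two values of $u$ differ by at most $\eta S+\frac54\xi^2$.

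In particular $S^2\le u(w)+\eta S+\frac54\xi^2$, which gives $S\le\sqrt{u(w)}+\eta+\frac{\sqrt5}2\xi$ for every $w$. Since also $\sqrt{u(w)}\le S$, we conclude that

$$\big|\sqrt{EZ}-\sigma(f)\big|\le\eta+\tfrac{\sqrt5}2\xi.\tag{14}$$

*Fluctuations.* Let $\omega=N/(N-1)\le17/16$. For $0\le s\le1/(N-1)$, the measure $\hat\mu_N-s(\delta_{X_i}-\hat\mu_N)$ is a probability measure. At the right endpoint it is the empirical measure of the observations other than $X_i$. Let $Z_i$ be the value of $V$ there.

By Lemma 9(a), $V$ stays within $\omega\xi^2$ of $Z$ on this segment. Thus $|Z-Z_i|\le\omega\xi^2$, and $\sqrt V\le\sqrt Z+\sqrt\omega\,\xi$ on the segment. Taylor's theorem and Lemma 9(b) give

$$\Big|Z-Z_i-\frac{\psi_{\hat\mu_N}(X_i)}{N-1}\Big|\le\frac{\omega^2}N\Big(\eta\big(\sqrt Z+\sqrt\omega\,\xi\big)+\frac54\xi^2\Big).$$

Lemma 9(c) with $\nu=\hat\mu_N$ says that $\sum_i\psi_{\hat\mu_N}(X_i)^2\le NnG^2Z$. Put $W=Z+(3\xi/4)^2$. The triangle inequality and Cauchy–Schwarz yield

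$$\begin{aligned}\Big(\sum_i(Z-Z_i)^2\Big)^{1/2}&\le\omega\xi\Big(\sqrt Z+\frac{5\omega\xi}{4\sqrt N}\Big)+\frac{\omega^2\eta}{\sqrt N}\big(\sqrt Z+\sqrt\omega\,\xi\big)\\&\le\left(\omega\xi\sqrt{1+\frac{25\omega^2}{9N}}+\frac{\omega^2\eta}{\sqrt N}\sqrt{1+\frac{16\omega}9}\right)\sqrt W.\end{aligned}$$

For $N\ge17$ we have

$$\omega\sqrt{1+\frac{25\omega^2}{9N}}\le\Big(1+\frac{1.1}N\Big)\Big(1+\frac{1.6}N\Big)\le1+\frac3N,\qquad\omega^2\sqrt{1+\frac{16\omega}9}\le2.$$

Define $\sqrt\gamma=(1+3/N)\xi+2\eta/\sqrt N$ and $W_i=Z_i+(3\xi/4)^2$. Then $\sum_i(W-W_i)^2\le\gamma W$ and $|W-W_i|\le\omega\xi^2\le\gamma$. So both parts of Lemma 8 apply to $W$. By (13),

$$\sqrt{\gamma L}\le\xi\sqrt L+\tfrac3{32}\xi+\eta.$$

Both $\sqrt W-\sqrt Z$ and $\sqrt{EW}-\sqrt{EZ}$ lie in $[0,3\xi/4]$. Combining these facts with (14), for either choice of sign we have with probability at least $1-\delta$

$$\pm(\hat\sigma_N-\sigma(f))\le\xi\Big(\sqrt L+\frac3{32}+\frac34+\frac{\sqrt5}2\Big)+2\eta\le\xi(\sqrt L+2)+2\eta.\qquad∎$$

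### 5.4 Proof of the lower bound

Put $L=\ln(1/\delta)\ge\ln8$. Let $r_1$, $r_2$ and $r_3$ be the minima of $\sqrt n\,\alpha$ with, respectively,

$$\alpha\sqrt{nL/N},\qquad\beta\sqrt{nL/N},\qquad n\beta/N.$$

The minimum in Theorem 5 is at most $r_1+r_2+r_3$. It therefore suffices to prove the theorem with each $r_j$ in its place, and then choose the construction for the largest.

We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6): the two error probabilities of a test between $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P,Q)}$. If the divergence is at most $L/3$, this sum is at least $\frac12\delta^{1/3}\ge2\delta$. Every estimator then errs by at least half the difference of the two standard deviations, with probability at least $\delta$ under one of the two distributions.

*The term $r_1$.* Take $\mathcal X=\{0,1\}$ and $f=\alpha\sum_kx_k$. Compare the Bernoulli parameters $0$ and $p=\min(1/2,L/(6N))$. The divergence is $-N\ln(1-p)\le2Np\le L/3$. The standard deviations differ by at least $\alpha\sqrt{np/2}\ge r_1/4$.

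*The term $r_2$.* If $\beta\le8\alpha$, then $r_2\le8r_1$ and we are done. Otherwise $w=2\alpha/\beta$ lies in $[2/\sqrt n,1/4)$, so $w\sqrt{n-1}\ge1$. Put $p_\pm=1/2\pm w$ and

$$d(s)=\alpha\min\Big(1,\frac{|s/(n-1)-p_-|}{2w}\Big).$$

On $\{0,1\}^n$ let $f=\varphi(\sum_kx_k)$, where $\varphi(s+1)-\varphi(s)=d(s)$. Then $\bar M\le\alpha$ and $K\le R\le\alpha/(2w)\le\beta$.

Let $Y$ be Binomial$(n-1,p)$. Projection onto additive functions and the Efron–Stein inequality give

$$\sqrt{np(1-p)}\;E\,d(Y)\le\sigma(f)\le\sqrt{np(1-p)\,E[d(Y)^2]}.$$

The standard deviation of $Y/(n-1)$ is at most $w/2$. At $p_-$ we therefore have $E[d(Y)^2]\le\alpha^2/16$. At $p_+$ we have

$$E\,d(Y)\ge\alpha\Big(1-\frac{E|Y/(n-1)-p_+|}{2w}\Big)\ge\frac{3\alpha}4.$$

Since $p_-p_+\ge3/16$, the values of $\sigma(f)$ at $p_-$ and $p_+$ differ by at least $\sqrt n\,\alpha/5$.

Divide $[p_-,p_+]$ into $\lceil8w\sqrt{N/L}\rceil$ equal intervals. Across one of them, $\sigma(f)$ changes by at least

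$$\frac{\sqrt n\,\alpha}5\min\Big(1,\frac{\sqrt{L/N}}{16w}\Big)\ge\frac{r_2}{160}.$$

Its endpoints $p,p'$ lie in $[1/4,3/4]$, so the divergence for $N$ observations is at most $\frac{16}3N(p-p')^2\le L/3$.

*The term $r_3$.* If $n\le17N$, then $r_3\le3r_2$ and we are done. Otherwise $m=n-1\ge17N$. We use a familiar device from learning theory and hide one perfect hypothesis among many random ones.

Let $D=8^N$ and $\lambda=8\ln D\le17N$. Let $\mathcal X=\{-1,1\}\times\{0,1\}^D$ and write $x_i=(\epsilon_i,\ell_i)$. Define

$$g(\mathbf x)=-\frac1\lambda\ln\left(\frac1D\sum_{\theta=1}^D\exp\Big(-\frac\lambda m\sum_{i=2}^n\ell_i(\theta)\Big)\right),\qquad f=h\,\epsilon_1\,g,$$

where $h=\min\big(m\beta/(19N),\ \alpha\sqrt{n/5}\big)\ge r_3/38$.

The function $g$ takes values in $[0,1]$ and has first differences at most $1/m$. If two of the vectors $\ell_i$ are interpolated linearly, the mixed derivative of $g$ is $-\lambda$ times the covariance, under the Gibbs weights on $\theta$, of two functions bounded by $1/m$. So its mixed second differences are at most $\lambda/m^2$.

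It follows that $n\bar M^2\le h^2(4+1/m)\le n\alpha^2$. In a matrix of second differences of $f$, the block with indices at least $2$ has norm at most $h\lambda/m$. The first row and column together have norm at most $2h/\sqrt m$. As $N\ge\sqrt m$, we get $K\le19hN/m\le\beta$.

Let $\mu_0$ be uniform on $\mathcal X$, and let $\mu_\theta$ be uniform on $\{\ell(\theta)=0\}$. Under each of these measures $\sigma(f)=h\sqrt{Eg^2}$. Under $\mu_\theta$ we have $g\le(\ln D)/\lambda=1/8$. Under $\mu_0$, Jensen's inequality and Hoeffding's lemma give $Eg\ge1/2-\lambda/(8m)\ge3/8$. The standard deviations thus differ by at least $h/4$.

The density of $D^{-1}\sum_\theta\mu_\theta^N$ with respect to $\mu_0^N$ is

$$\frac{2^N}D\sum_\theta\mathbf 1\{\ell_i(\theta)=0\text{ for all }i\le N\}.$$

The indicators are independent under $\mu_0^N$, so the density has variance at most $2^N/D\le1/4$. The total variation distance is then at most $1/4$, and the test which compares $T$ with $h/4$ has error probabilities summing to at least $3/4$. Hence, under $\mu_0$ or some $\mu_\theta$, we have $|T-\sigma(f)|\ge h/8$ with probability at least $3/8\ge\delta$. ∎

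### 5.5 Proof of Theorem 6

Write $v=v_f$. We have $Ev=E[\Sigma^2(f)]$, as observed by Maurer and Pontil (2018). Indeed, $d_{ij}$ is the change in $f$ when one argument is replaced by an independent copy, and each of the $n$ positions occurs for exactly $n+1$ ordered pairs $(i,j)$.

Define

$$w_{ij}=\frac{d_{ij}^2+d_{ji}^2}2\in[0,M^2],\qquad s_l=\sum_{j:j\ne l}w_{lj},\qquad U_l=\frac1{n-1}\sum_{i<j,\ l\notin\{i,j\}}w_{ij}.$$

Then $(n+1)v=\sum_{i<j}w_{ij}=s_l+(n-1)U_l$, so

$$v-U_l=\frac{s_l-2U_l}{n+1}=\frac{s_l-2v}{n-1}.$$

Both $s_l$ and $2U_l$ lie in $[0,nM^2]$, which gives $|v-U_l|\le M^2$.

The numbers $c_l=s_l-2v$ sum to zero, so $\sum_{i<j}(c_i+c_j)^2=(n-1)\|c\|_2^2$. By Cauchy–Schwarz,

$$\|c\|_2^2=\sum_lc_ls_l=\sum_{i<j}w_{ij}(c_i+c_j)\le\sqrt{(n+1)M^2v}\,\sqrt{n-1}\,\|c\|_2.$$

Therefore

$$\sum_l(v-U_l)^2\le\frac{n+1}{n-1}M^2v.\tag{15}$$

Now let $Z_l$ be the infimum of $U_l$ over the $l$-th argument. Let $A^{(j)}$ be the matrix $A$ with a zero row and column inserted at position $j$. Let $b^{(j)}$ be the vector with entries $|d_{ij}|$ for $i\ne j$ and $0$ for $i=j$.

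For distinct $i,j,l$, replacing $x_l$ changes $d_{ij}$ by at most $A^{(j)}_{li}$. Using $d^2-d'^2\le2|d|\,|d-d'|$, we obtain

$$0\le U_l-Z_l\le\frac1{n-1}\sum_j\big(A^{(j)}b^{(j)}\big)_l\le\frac n{n-1}MR.$$

The middle expression also gives

$$\Big(\sum_l(U_l-Z_l)^2\Big)^{1/2}\le\frac R{n-1}\sum_j\|b^{(j)}\|_2\le\frac{n+1}{n-1}\sqrt2R\sqrt v.\tag{16}$$

Put $\sqrt\gamma=\frac{n+1}{n-1}(M+\sqrt2R)$. Then (15) and (16) imply $\sum_l(v-Z_l)^2\le\gamma v$, and we have $|v-Z_l|\le M^2+\frac n{n-1}MR\le\gamma$. Lemma 8 completes the proof. ∎

### 5.6 Simulation and the empirical Bernstein bound

*Proof of Proposition 4.* Condition on the data and put $L=\ln(2/\delta)$. The statistic $s_B^2$ is the average of $B$ independent copies of $Y=\frac12(f(\mathbf X^1)-f(\mathbf X^2))^2$, which has mean $\hat\sigma_N^2$.

Replacing one of the $2n$ arguments of $Y$ decreases it by at most $\sqrt{2Y}$ times the corresponding oscillation of $f$. So the infima $Y_i$ over single arguments satisfy

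$$\sum_i(Y-Y_i)^2\le4n\bar M^2Y.$$

Lemma 8(i) therefore applies to $s_B^2$ with $\gamma=4n\bar M^2/B$, and it bounds the upper deviation.

For the lower deviation, the Efron–Stein inequality gives $\operatorname{Var}Y\le E\sum_i(Y-Y_i)^2\le4n\bar M^2\hat\sigma_N^2$. With (4) we get $EY^2\le\frac{17}4n\bar M^2\hat\sigma_N^2$. Since $Y\ge0$, we have $\ln Ee^{-\lambda Y}\le-\lambda EY+\lambda^2EY^2/2$ for $\lambda>0$. Hence, with probability at least $1-e^{-L}$,

$$\hat\sigma_N^2-s_B^2\le\sqrt{2L\,EY^2/B}\le3\hat\sigma_N\bar M\sqrt{nL/B}.$$

If $s_B<\hat\sigma_N$, divide by $\hat\sigma_N+s_B\ge\hat\sigma_N$. A union bound finishes the proof. ∎

*Proof of Corollary 7.* Put $L=\ln(3/\delta)\ge1$. Let $t_k$ be the conditional standard deviation of $E[f\mid X_1,\dots,X_k]$ given $X_1,\dots,X_{k-1}$. Then $Q=\sum_kt_k^2$ is the predictable quadratic variation of the Doob martingale of $f$, and $EQ=\sigma^2(f)$.

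For $l<k$, replacing $x_l$ changes $E[f\mid x_1,\dots,x_k]$ by a function whose oscillation in $x_k$ is at most $A_{kl}$. So it changes $t_k$ by at most $A_{kl}/2$, and it decreases $Q$ by at most $(At)_l$. Since $\|At\|_2^2\le R^2Q$, Lemma 8(i) shows that

$$Q\le Q_0:=\big(\sigma(f)+R\sqrt L\big)^2$$

with probability at least $1-\delta/3$.

The martingale increments are at most $M$, so Freedman's inequality (1975) gives

$$\Pr\Big\{f-E[f]>\sqrt{2Q_0L}+\tfrac23ML\ \text{ and }\ Q\le Q_0\Big\}\le\delta/3.$$

Finally, Theorem 2 and (2) give $\sigma(f)\le\hat\sigma_n+(3M+5R)\sqrt L$ with probability at least $1-\delta/3$. Outside the three exceptional events,

$$f-E[f]\le\hat\sigma_n\sqrt{2L}+\Big(\big(3\sqrt2+\tfrac23\big)M+6\sqrt2R\Big)L\le\hat\sigma_n\sqrt{2L}+(5M+9R)L.\qquad∎$$

### 5.7 Table of notation

| Symbol | Meaning | Section |
|---|---|---|
| $n$, $N$ | number of arguments of $f$, number of observations | 1, 2.2 |
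| $S^k_y$, $D^k_{y,y'}$ | substitution and difference operators | 1 |
| $A$ | matrix of the largest mixed second differences | 1 |
| $M$, $J$ | entrywise seminorms of Maurer and Pontil | 1 |
| $\bar M$, $K$, $R$ | Euclidean, operator and row-sum seminorms | 1 |
| $\operatorname{osc}_k$ | oscillation in the $k$-th argument | 2.1 |
| $\Sigma^2(f)$ | sum of conditional variances | 2.1 |
| $V(\nu)$ | variance of $f$ under $\nu^n$ | 2.1 |
| $\hat\sigma_N$, $s_B$ | bootstrap standard deviation and its simulation | 2.2 |
| $v_f$ | estimator of the Efron–Stein bound | 2.4 |
| $\psi_\nu$ | influence function of $V$ | 5.2 |
| $G$ | $\bar M+K$ | 5.2 |
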